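\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ON}{\mathrm{ON}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{Optimal Use of Noisy Predictions in Online LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An online algorithm that pays for movement has to plan with forecasts whose errors are correlated. For the online LASSO problem, Chen, Agarwal, Wierman, Barman and Andrew obtained sublinear regret and a constant competitive ratio from a constant prediction window, provided that the offline optima are expensive enough. We remove both provisos and reduce the regret to the optimal $O(\log T)$. We then determine what Gaussian prediction noise costs. The governing quantity is the variance $\Psi(L)$ of the prediction error \emph{averaged} over $L$ steps. For scalar actions and any correlation structure, the best online policy loses at most $\frac12\sup_L\Psi(L)$ per round against the offline optimum, and no smaller constant holds for all switching costs. For monotone impulse responses, in any dimension, we find the minimax competitive difference for every window length up to constant factors.
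\end{abstract}
\maketitle

\section{Introduction}

How much must an online algorithm lose because its forecasts are wrong? This paper studies that question in the colored noise model of Chen, Agarwal, Wierman, Barman and Andrew \cite{chen2015}.

\textbf{Tracking with predictions.} In this model a learner follows a moving target, paying for squared tracking error and for movement. It sees predictions of the next $w+1$ targets. The main result of \cite{chen2015}, Theorem 2 there, concerns Averaging Fixed Horizon Control (AFHC) \cite{lin2012}. It says that AFHC is constant-competitive if the dynamic optimum has expected cost $\Omega(T)$, and has sublinear regret if the static optimum has expected cost at least $\alpha_1T-o(T)$. Both conclusions come from a bound $VT$ on the competitive difference.

\textbf{Two gaps.} The lower bound in \cite{chen2015} is that every online algorithm pays at least $\alpha_2T$, where $\alpha_2<\alpha_1$ is half the one-step error variance. Matching the two thresholds is left open there. A second gap concerns $V$, which grows with the switching cost and with the correlation of the errors, whereas $\alpha_2$ depends on neither. These bounds do not tell us which correlations are really harmful.

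\textbf{Contributions of this paper.} First, \emph{we obtain both guarantees on every instance} (Theorem \ref{thm:main}). For any noise law and any window, one algorithm has $O(\log T)$ regret and a constant competitive ratio. Its cost is within $O(T/(w+2)^2+1)$ of that of the best online policy with an unlimited window. Both rates are optimal (Theorem \ref{thm:limits}).

Second, and this is the main technical step, \emph{we give a sharp bound on the cost of Gaussian prediction noise} (Theorem \ref{thm:noise}). For scalar actions the best constant valid for all switching costs is exactly $\frac12\sup_L\Psi(L)$, whatever the correlation structure.

Third, \emph{we find the minimax competitive difference} for Gaussian noise with a monotone impulse response (Theorem \ref{thm:minimax}). For example, take random walk errors with step variance $\sigma^2$ and a switching cost $\beta\ge\sigma$. Then $V\ge\sqrt3\,\beta\sigma$ for every window, while the optimal loss per round with a long window is $\Theta(\beta^{2/3}\sigma^{4/3})$.

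\section{Online LASSO with Switching Costs}

\subsection{Problem Formulation}
In round $t\le T$ the learner chooses $x_t\in\mathbb R^n$, then sees $y_t\in\mathbb R^m$ and pays $\frac12\|y_t-Kx_t\|^2+\beta\|x_t-x_{t-1}\|_1$. Here $x_0=0$, $\beta>0$, $K$ has full column rank, and $\|\cdot\|$ is the Euclidean norm. We write $OPT$ and $STA$ for the best sequence and the best constant sequence in hindsight. Unlike \cite{chen2015}, we do not assume that $STA$ is positive.

We work with $z_t=Kx_t$ in the range $Z$ of $K$. Let $\Pi=KK^\dagger$ be the projection onto $Z$. The term $\frac12\|(I-\Pi)y_t\|^2$ is paid by everyone, so dropping it preserves differences of costs and can only increase competitive ratios. We therefore replace targets and predictions by their projections and write
\[
\cost(z;y)=\sum_{t=1}^T\tfrac12\|y_t-z_t\|^2+\rho(z_t-z_{t-1}),\qquad \rho(z)=\beta\|K^\dagger z\|_1 .
\]
Let $B$ and $B_0$ be the maximum and minimum of $\rho$ on the unit sphere of $Z$. For $K=1$ both equal $\beta$. In general $B=\max_{s\in\{\pm1\}^n}\beta\|(K^\dagger)^Ts\|$; the constant $B$ of \cite{chen2015} uses the all-ones vector instead. Any two sequences starting from $0$ satisfy
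\begin{equation}\label{eq:move}
\sum_t\rho(z'_t-z'_{t-1})\le\sum_t\rho(z_t-z_{t-1})+2B\sum_t\|z'_t-z_t\|.
\end{equation}

\subsection{Background}
The closest successor to \cite{chen2015} is Committed Horizon Control \cite{chen2016}, which interpolates between AFHC and receding horizon control. Its guarantees are also expressed through the variances of individual prediction errors. Li and Li \cite{li2020} prove upper and lower bounds in which distant errors are discounted exponentially, but they need a smooth switching cost, which excludes norms. Stochastic targets with quadratic switching costs are treated in \cite{bhuyan2024}. With exact information, constant competitive ratios are known for well-conditioned costs \cite{argue2020}, and ratios $1+O(1/w)$ under growth conditions \cite{lin2020}. We know of no earlier matching bounds for norm switching costs under correlated noise.

For general convex costs, regret and competitive ratio can conflict \cite{andrew2013}. On bounded domains with lookahead, one can combine two algorithms at an extra cost of $O(1)$ against one and $O(\sqrt{T\log T})$ against the other \cite{daniely2019,zhang2026}. Li and Zhang \cite{lizhang2026} show that strong convexity pays for the movement of exponential weights, and obtain logarithmic adaptive regret for bounded domains and gradients. Our hedging step uses the same mechanism, with a projection that removes the need for boundedness.

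\section{Prediction Error}

\subsection{The Model}
Following \cite{chen2015}, an adversary fixes the initial predictions $\hat y_t=y_{t|0}$, and for $0\le\tau<t$,
\[
y_t=y_{t|\tau}+\sum_{s=\tau+1}^t\Pi f(t-s)e(s).
\]
The $e(s)$ are i.i.d., centered, with positive definite covariance, and $f(0)=I$. An algorithm has \emph{window $w+1$} if $z_t$ depends only on $e(1),\dots,e(t-1)$, on the predictions of $y_1,\dots,y_{t+w}$ made before round $t$, and on private randomness. It may know $f$ and the law of $e$.

Write $p_t=y_{t|t-1}$, $\nu_t=y_t-p_t=\Pi e(t)$ and $\sigma^2=\ex\|\nu_t\|^2$, so that $\alpha_2=\sigma^2/2$. The $j$-step error has the law of $\delta_j=\sum_{r\le j}\Pi f(j-r)e(r)$. The constant $V$ depends on $f$ only through the variances of individual errors. We use two quantities that also see their covariances. The first is
\[
\Psi(L)=\ex\Big\|\frac{\delta_1+\dots+\delta_L}{L}\Big\|^2 .
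\]
The second, $\Gamma(L)$, is the least constant such that
\[
\ex\Big(\sum_{j=1}^L\langle u_j,\delta_j\rangle\Big)^2\le\Gamma(L)\sum_{j=1}^Lj\|u_j\|^2\qquad\text{for all }u_1,\dots,u_L\in Z.
\]

\subsection{Performance Metrics}
As in \cite{chen2015}, the \emph{regret}, \emph{competitive difference} and \emph{competitive ratio} of $ALG$ are the suprema over $\hat y$ of
\[
\ex[\cost(ALG)-\cost(STA)],\quad \ex[\cost(ALG)-\cost(OPT)],\quad \frac{\ex\,\cost(ALG)}{\ex\,\cost(OPT)}.
\]
Let $\D_{w,T}$ be the infimum of the competitive difference over algorithms with window $w+1$. To separate the effect of the window from that of the noise, we add one more benchmark.

\begin{definition}
Given $\hat y$, a \textbf{policy} is a square-integrable sequence in which $z_t$ is a function of $e(1),\dots,e(t-1)$ and private randomness. Let $\ON(\hat y)$ be the least expected cost of a policy. The \textbf{price of noise} is
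\[
\Delta_T=\frac1T\sup_{\hat y}\big(\ON(\hat y)-\ex\,\cost(OPT)\big).
\]
\end{definition}

Thus $T\Delta_T=\D_{T,T}$ is the worst-case expected value of perfect information, in the sense of \cite{avriel1970}. Since $\nu_t$ is independent of $(z_t,p_t)$, every policy satisfies
\begin{equation}\label{eq:surrogate}
\ex\,\cost(z;y)=\ex\,\cost(z;p)+\sigma^2T/2 .
\end{equation}

\section{Hedged Tapered Averaging}

AFHC gives equal weights to overlapping plans. We let the weight of each plan rise and fall smoothly, in the manner of the IMS localization formula of spectral theory \cite{cycon1987}. For $N\ge2$ put $\theta=\pi/(N+1)$ and
\[
a_j=\frac{2\sin^2 j\theta}{N+1},\qquad b_j=\frac{2\sin j\theta\,\sin(j-1)\theta}{(N+1)\cos\theta}.
\]
Each sequence sums to $1$ over $1\le j\le N$, and $b_1=b_{N+1}=0$. For $1-N\le\tau<T$ let $I_\tau=\{\tau+1,\dots,\tau+N\}\cap\{1,\dots,T\}$ and, with $u_0=0$,
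\[
J_\tau(u)=\sum_{t\in I_\tau}\frac{a_{t-\tau}}2\|y_t-u_t\|^2+b_{t-\tau}\,\rho(u_t-u_{t-1}).
\]
Because $b_1=0$, this depends only on $(u_t)_{t\in I_\tau}$. Moreover,
\begin{equation}\label{eq:partition}
\sum_\tau J_\tau(u)=\cost(u;y)\qquad\text{for every sequence }u.
\end{equation}

\begin{algorithm}[Tapered Averaging, $TA(N)$]
For each $\tau$ let $\tau'=\max(\tau,0)$. Given $(y_{t|\tau'})_{t\in I_\tau}$, let $u^\tau$ minimize the expectation of $J_\tau$ among plans in which $u_t$ is a function of $e(\tau'+1),\dots,e(t-1)$. Play $z_t=\sum_{j=1}^Na_ju_t^{t-j}$. For $N=1$, play $z_t=p_t$.
\end{algorithm}

The plan $u^\tau$ minimizes a continuous, strongly convex functional on a closed subspace of $L^2$. Hence it exists, is unique, and depends continuously on the predictions.

\begin{algorithm}[Hedged Tapered Averaging, $HTA(N)$]
Let $z^1_t$ be the action of $TA(N)$ and let $z^2_t=(y_1+\dots+y_{t-1}+p_t)/t$. Let $\tilde z^i_t$ be the projection of $z^i_t$ onto the ball of radius $2B$ around $p_t$, with $\tilde z^i_0=0$, and put
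\[
\ell^i_t=\tfrac12\|p_t-\tilde z^i_t\|^2+\rho(\tilde z^i_t-\tilde z^i_{t-1}).
\]
Play $z_t=\omega^1_t\tilde z^1_t+\omega^2_t\tilde z^2_t$, where $\omega^1_t+\omega^2_t=1$ and $\omega^i_t\propto\exp\big(-\sum_{s\le t}\ell^i_s/(10B^2)\big)$.
\end{algorithm}

Both algorithms have window $N$. Throughout, we write
\[
\eps_N=\frac{2\pi^2B^2}{(N+1)^2}.
\]

\section{Average-case Analysis}\label{sec:avg}

The first result strengthens Theorem 2 of \cite{chen2015} in the full generality of that theorem.

\begin{theorem}\label{thm:main}
For every $K$, $\beta$, $f$, noise law, $w\ge0$, $T$ and $\hat y$, the algorithm $HTA(w+1)$ satisfies
\begin{enumerate}[(i)]
\item $\ex[\cost(HTA)-\cost(STA)]\le(3B^2+2\sigma^2)(1+\ln T)+7B^2$;
\item $\ex\,\cost(HTA)\le\ON(\hat y)+\eps_{w+1}T+7B^2$;
\item $\ex\,\cost(HTA)\le\big(1+\frac2\kappa(\Delta_T+\eps_{w+1}+7B^2/T)\big)\,\ex\,\cost(OPT)$.
\end{enumerate}
Here $\kappa>0$ depends only on $K$, $\beta$ and the noise law, and $\sup_T\Delta_T<\infty$.
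\end{theorem}

This closes the gap between $\alpha_1$ and $\alpha_2$. By (i) and \eqref{eq:surrogate}, every instance has $\ex\,\cost(STA)\ge\alpha_2T-O(\log T)$, and sublinear regret needs no further condition.

A change of algorithm is necessary for this. Call the noise \emph{white} if $f(s)=0$ for $s\ge1$. With white noise, $K=1$ and $\hat y_t\equiv\beta/(w+1)$, every fixed horizon plan stays at $0$. So AFHC has regret at least $\beta^2T/(2(w+1)^2)-\beta^2/(w+1)$.

The next theorem, proven in Appendix \ref{app:lower}, shows that the rates in (i) and (ii) cannot be improved in general.

\begin{theorem}\label{thm:limits}
Let the noise be white, with any law, and let $ALG$ have window $w+1$.
\begin{enumerate}[(i)]
\item For $K=1$, the regret of $ALG$ is at least $\frac{\beta^2}{12(w+1)^2}\ln\frac T2-\frac{\beta^2}{w+1}$.
\item For every $K$ and $T\ge w+2$, $\ \sup_{\hat y}\big(\ex\,\cost(ALG)-\ON(\hat y)\big)\ge\frac{B^2T}{128(w+2)^2}$.
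\end{enumerate}
\end{theorem}

\subsection*{Proof of Theorem \ref{thm:main}}
We use four lemmas, proven in Appendix \ref{app:avg}. The first says that when plans disagree, averaging saves enough tracking cost to pay for most of the movement between them.

\begin{lemma}\label{lem:glue}
Let $N\ge2$. For arbitrary plans $u^\tau$, the sequence $z_t=\sum_ja_ju_t^{t-j}$ satisfies $\cost(z;y)\le\sum_\tau J_\tau(u^\tau)+\eps_NT$.
\end{lemma}

Conditioned on its private randomness and on $e(1),\dots,e(\tau')$, any policy $u$ is a feasible plan for window $\tau$. Hence $\ex J_\tau(u^\tau)\le\ex J_\tau(u)$. Lemma \ref{lem:glue} and \eqref{eq:partition} now give
\begin{equation}\label{eq:TA}
\ex\,\cost(TA(N))\le\ON(\hat y)+\eps_NT .
\end{equation}
For $N=1$ this follows from \eqref{eq:surrogate}, since \eqref{eq:move} gives $\cost(p;p)\le\cost(u;p)+2B^2T$ for every $u$.

\begin{lemma}\label{lem:mean}
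$\ex[\cost(z^2;y)-\cost(STA)]\le(3B^2+2\sigma^2)(1+\ln T)$.
\end{lemma}

\begin{lemma}\label{lem:hedge}
The actions of $HTA$ satisfy $\cost(z;p)\le\min_i\cost(z^i;p)+7B^2$.
\end{lemma}

Together with \eqref{eq:surrogate} and \eqref{eq:TA}, these prove (i) and (ii). The last lemma shows that the hypothesis on $OPT$ in \cite{chen2015} always holds.

\begin{lemma}\label{lem:opt}
Let $g(d)=\min_{h\in Z}\big(\frac14\|d-h\|^2+\rho(h)\big)$ and $\kappa=\ex\, g((\nu_1-\nu_2)/2)$. Then $\kappa>0$, and $\ex\,\cost(OPT)\ge\kappa T/2$ for every $\hat y$.
\end{lemma}

Part (iii) follows from (ii) and Lemma \ref{lem:opt}. The boundedness of $\Delta_T$ is part (i) of Theorem \ref{thm:noise} below. \qed

\section{The Price of Prediction Noise}\label{sec:noise}

By \eqref{eq:TA},
\begin{equation}\label{eq:sandwich}
\Delta_T\le\D_{w,T}/T\le\Delta_T+\eps_{w+1}.
\end{equation}
So the best possible replacement for $V$ is determined by the price of noise.

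\begin{theorem}\label{thm:noise}
Let $f$ be arbitrary and let $N\ge2$ be any integer.
\begin{enumerate}[(i)]
\item For every noise law, $\ \sigma^2/2\le\Delta_T\le\frac12\ex\|\delta_N\|^2+\eps_N$.
\item For Gaussian noise, $\ \Delta_T\le n\Gamma(N)+\eps_N$.
\item For Gaussian noise and $n=1$, $\ \Delta_T\le\frac12\max_{L\le T}\Psi(L)$ for every $\beta$. This is sharp:
\[
\lim_{T\to\infty}\ \sup_{\beta>0}\Delta_T=\tfrac12\sup_{L\ge1}\Psi(L).
\]
\end{enumerate}
\end{theorem}

For monotone impulse responses, the dependence on the noise, the switching cost and the window can be resolved together.

\begin{theorem}\label{thm:minimax}
Let the noise be Gaussian and $f(s)=\phi(s)I$, with $\phi$ nonnegative and nonincreasing. Put
\[
\Lambda_w=\sigma^2+\frac{B^2}{(w+2)^2}+\max_{L\le w+2}\min\Big\{\Psi(L),\frac{B^2}{L^2}\Big\}.
\]
There is an absolute constant $c>0$ such that, for all $w\ge0$ and $T\ge w+2$,
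\[
c\,(B_0/B)^2\Lambda_wT\ \le\ \D_{w,T}\ \le\ 116\,n\,\Lambda_wT .
\]
$TA(w+1)$ achieves the upper bound, and $HTA(w+1)$ achieves it up to an additive $7B^2$.
\end{theorem}

The ratio of the two bounds depends only on $K$, and is an absolute constant when $n=1$. In the following examples $K=1$ and the noise is Gaussian, so $\Psi(L)=\sigma^2L^{-2}\sum_{l\le L}G(l)^2$ with $G(l)=\sum_{s<l}f(s)$.

\begin{example}[Autoregressive errors]
Let $f(s)=r^s$ with $-1\le r\le2/3$. Then $G(l)^2\le2l-1$ for all $l$, so $\Psi(L)\le\sigma^2$. Hence $\Delta_T=\sigma^2/2$ exactly, for every $\beta$ and $T$. These correlations cost nothing in the worst case.
\end{example}

\begin{example}[Long memory]
Let $f(s)=(s+1)^{-\gamma}$ and $\beta\ge\sigma$. Up to absolute constants,
\[
\frac{\D_{w,T}}T\asymp\frac{\beta^2}{(w+2)^2}+
\begin{cases}\sigma^2(\beta/\sigma)^{(2-4\gamma)/(3-2\gamma)},&0\le\gamma\le1/2,\\ \sigma^2,&\gamma\ge1/2.\end{cases}
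\]
\end{example}

The responses $f(s)=1$ and $f(s)=(-1)^s$ have the same error variance at every lead time. They therefore share the bound of \cite{chen2015}, for which
\[
V\ge\frac{3\beta^2}{w+1}+\frac{\sigma^2(w+1)}4\ge\sqrt3\,\beta\sigma .
\]
Yet for large $T$ their prices of noise are $\Theta(\beta^{2/3}\sigma^{4/3})$ and $\sigma^2/2$. No bound that uses only those variances can be tight for both.

\subsection*{Proof of Theorem \ref{thm:noise}}
The lower bounds are proven in Appendix \ref{app:lower}. The upper bounds rest on the following lemma, in which the weights are arbitrary.

\begin{lemma}\label{lem:info}
Let $0<a_j\le\bar a$, $b_j\ge0$ and $y_j=\hat y_j+\delta_j$ for $1\le j\le\ell$. With $u_0=0$, put
\[
J(u)=\sum_{j=1}^\ell\frac{a_j}2\|y_j-u_j\|^2+b_j\rho(u_j-u_{j-1}),\qquad
\mathcal G=\inf_{\text{policies }u}\ex J(u)-\ex\min J .
\]
\begin{enumerate}[(i)]
\item For every noise law, $\mathcal G\le\frac12\sum_ja_j\ex\|\delta_j\|^2$.
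\item For Gaussian noise, $\mathcal G\le\frac12n\ell\bar a\,\Gamma(\ell)$.
\item For Gaussian noise, $n=1$ and $a_j\equiv1$, $\ \mathcal G\le\frac\ell2\max_{L\le\ell}\Psi(L)$.
\end{enumerate}
\end{lemma}

By \eqref{eq:partition}, $\cost(OPT)\ge\sum_\tau\min J_\tau$. Since $TA(N)$ is a policy, Lemma \ref{lem:glue} gives
\[
\ON(\hat y)-\ex\,\cost(OPT)\le\sum_\tau\ex\big[J_\tau(u^\tau)-\min J_\tau\big]+\eps_NT .
\]
Apply Lemma \ref{lem:info} to each window, conditionally on its initial predictions. The tracking weights of all windows total $T$, the lengths total $NT$, and $\bar a\le2/(N+1)$. Since $\ex\|\delta_j\|^2$ and $\Gamma(j)$ are nondecreasing, the upper bounds in (i) and (ii) follow. For (iii), apply the lemma to the whole horizon with $a_j=b_j=1$.

It remains to prove Lemma \ref{lem:info}. Part (i) is a weighted form of the open loop bound in \cite{chen2015}. Let $\hat u$ minimize $J$ with $\hat y$ in place of $y$. By strong convexity, every $u$ satisfies
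\[
J(\hat u)-J(u)\le\sum_ja_j\big(\langle u_j-\hat u_j,\delta_j\rangle-\tfrac12\|u_j-\hat u_j\|^2\big)\le\tfrac12\sum_ja_j\|\delta_j\|^2 .
\]

For (ii) and (iii) we reveal a fraction $1-v$ of the noise variance in advance and differentiate the optimal value in $v$. This is Gaussian interpolation in the style of Slepian \cite{slepian1962}, applied to the Bellman recursion. The derivative is then controlled by a telescoping Riccati identity.

\smallskip\noindent\textbf{Interpolating between offline and online.}
Identify $Z$ with $\mathbb R^n$. Replacing $|x|$ by $\sqrt{x^2+\epsilon^2}$ in $\rho$ changes $J$ uniformly by $O(\epsilon)$. So we may replace $b_j\rho$ by a smooth convex function $g_j$ with bounded Hessian. We also drop the terms $\frac{a_j}2\|y_j\|^2$, which do not affect $\mathcal G$.

Let $\zeta_j\in Z^\ell$ be the contribution of $e(j)$ to $(\delta_1,\dots,\delta_\ell)$, and let $\Sigma_j=\sum_{r\ge j}\mathrm{Cov}(\zeta_r)$. This is the covariance of $(0,\dots,0,\delta_1,\dots,\delta_{\ell-j+1})$. For a forecast vector $\mu\in Z^\ell$ and $v\in[0,1]$, set $U_{\ell+1}=0$ and
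\begin{align*}
H_j(u,\mu,v)&=\tfrac{a_j}2\|u\|^2-a_j\langle u,\mu_j\rangle+\ex\,U_{j+1}(u,\mu+\sqrt v\,\zeta_j,v),\\
U_j(u',\mu,v)&=\min_u\ g_j(u-u')+H_j(u,\mu,v).
\end{align*}
Let $W(v)=\ex\,U_1(0,\hat y+\sqrt{1-v}\,\zeta,v)$, with an independent $\zeta\sim\mathcal N(0,\Sigma_1)$. At $v=1$ the recursion is the dynamic program for the best policy, and at $v=0$ it computes the offline minimum. Thus $\mathcal G=W(1)-W(0)$.

We claim that each $U_j$ is continuous and convex in $u'$, that its gradient and Hessian in $(u',\mu)$ and its derivative in $v$ are jointly continuous, and that the last two are bounded. Suppose this holds for $U_{j+1}$. Then it holds for $H_j$, because Gaussian integration by parts gives
\begin{equation}\label{eq:heat}
\partial_vH_j=\ex\big[\partial_vU_{j+1}+\tfrac12\tr\big((\Sigma_j-\Sigma_{j+1})\nabla^2_\mu U_{j+1}\big)\big].
\end{equation}
At the minimizer $u$, define
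\begin{gather*}
P_j=\nabla_u^2H_j\succeq a_jI,\qquad C_j=-\frac{\partial(\nabla_\mu H_j)}{\partial u}\in\mathbb R^{n\ell\times n},\qquad M_j=(P_j+\nabla^2g_j)^{-1},\\
A_j=I-M_jP_j,\qquad S_j=P_jA_j=P_j-P_jM_jP_j .
\end{gather*}
Note that $0\prec M_j\preceq P_j^{-1}$, so $S_j$ is symmetric and positive semidefinite. By the implicit function theorem, $\partial u/\partial u'=A_j$ and $\partial u/\partial\mu=M_jC_j^T$. By the envelope theorem, $\partial_vU_j=\partial_vH_j$, $\nabla_{u'}U_j=\nabla_uH_j$ and $\nabla_\mu U_j=\nabla_\mu H_j$. Therefore
\begin{equation}\label{eq:hess}
\nabla_{u'}^2U_j=S_j,\qquad-\frac{\partial(\nabla_\mu U_j)}{\partial u'}=C_jA_j,\qquad\nabla^2_\mu U_j=\nabla^2_\mu H_j-C_jM_jC_j^T .
\end{equation}
This proves the claim.

Fix $v\in(0,1)$. From now on, evaluate these matrices along the optimal trajectory, whose forecasts are $\mu^1=\hat y+\sqrt{1-v}\,\zeta$ and $\mu^{j+1}=\mu^j+\sqrt v\,\zeta_j$. Let $\ex_j$ denote expectation given $\mu^1,\dots,\mu^j$. Put $\mathcal L_j=\partial_v-\frac12\tr(\Sigma_j\nabla_\mu^2)$. Equations \eqref{eq:heat} and \eqref{eq:hess} give
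\[
\mathcal L_jH_j=\ex_j\,\mathcal L_{j+1}U_{j+1},\qquad\mathcal L_jU_j=\mathcal L_jH_j+\tfrac12\tr(M_jC_j^T\Sigma_jC_j).
\]
One more integration by parts gives $W'(v)=\ex\,\mathcal L_1U_1$, and so
\begin{equation}\label{eq:deriv}
W'(v)=\frac12\sum_{j=1}^\ell\ex\,\tr(M_jC_j^T\Sigma_jC_j).
\end{equation}
As $W$ is continuous on $[0,1]$, it suffices to bound this sum. Let $\iota_j:Z\to Z^\ell$ be the inclusion of the $j$th block. By \eqref{eq:hess},
\begin{equation}\label{eq:riccati}
P_j=a_jI+\ex_jS_{j+1},\qquad C_j=a_j\iota_j+\ex_j[C_{j+1}A_{j+1}],
\end{equation}
where terms of index $\ell+1$ vanish. In particular, the blocks of $C_j$ before the $j$th are zero.

\smallskip\noindent\textbf{Bounding the derivative for scalar actions.}
Let $n=1$ and $a_j\equiv1$. Then $A_j\in[0,1]$. By \eqref{eq:riccati}, the entries $C_{j,s}=\ex_j[A_{j+1}\cdots A_s]$ are nonnegative and nonincreasing in $s\ge j$, and they sum to $P_j$. So $C_j/P_j$ is a convex combination of the uniform distributions on the intervals $\{j,\dots,j+L-1\}$. By convexity of the variance,
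\[
C_j^T\Sigma_jC_j\le P_j^2\max_{L\le\ell}\Psi(L).
\]
Also $M_jP_j^2=P_j-S_j$, so by \eqref{eq:riccati},
\[
\sum_j\ex[M_jP_j^2]=\sum_j\big(1+\ex S_{j+1}-\ex S_j\big)\le\ell .
\]
Substituting in \eqref{eq:deriv} proves (iii).

\smallskip\noindent\textbf{Bounding the derivative in any dimension.}
Let $Q_k$ be the projection onto blocks $k,\dots,\ell$. By definition of $\Gamma$, we have $\Sigma_j\preceq\Gamma(\ell)\sum_{k\ge j}Q_k$. So (ii) follows from \eqref{eq:deriv} once we show that, for each $k$,
\begin{equation}\label{eq:budget}
\sum_{j\le k}\ex\,\tr(M_jC_j^TQ_kC_j)\le n\bar a .
\end{equation}
Fix a deterministic $h$ in the range of $Q_k$, and put $q_j=C_j^Th$ and $r_j=P_j^{-1}q_j$. For $j<k$, \eqref{eq:riccati} gives $q_j=\ex_j[S_{j+1}r_{j+1}]$ and $P_j\succeq\ex_jS_{j+1}$. Hence
\begin{align*}
q_j^TP_j^{-1}q_j&=2r_j^Tq_j-r_j^TP_jr_j\le\ex_j\big[2r_j^TS_{j+1}r_{j+1}-r_j^TS_{j+1}r_j\big]\\
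&\le\ex_j\big[r_{j+1}^TS_{j+1}r_{j+1}\big]=\ex_j\big[q_{j+1}^T(P_{j+1}^{-1}-M_{j+1})q_{j+1}\big].
\end{align*}
Telescoping and using $M_1\preceq P_1^{-1}$, we get $\sum_{j\le k}\ex[q_j^TM_jq_j]\le\ex[q_k^TP_k^{-1}q_k]$. Summing over an orthonormal basis of vectors $h$ bounds the left side of \eqref{eq:budget} by $\ex\,\tr(P_k^{-1}C_k^TC_k)$.

Finally, $C_j^TC_j\preceq\bar aP_j$ by backward induction. Indeed, $M_jP_jM_j\preceq M_j$ implies $A_j^TP_jA_j\preceq S_j$. So \eqref{eq:riccati} and Jensen's inequality give
\[
C_j^TC_j\preceq a_j^2I+\ex_j\big[A_{j+1}^TC_{j+1}^TC_{j+1}A_{j+1}\big]\preceq\bar a\,(a_jI+\ex_jS_{j+1})=\bar aP_j .
\]
This proves \eqref{eq:budget}, and with it Lemma \ref{lem:info}. \qed

\subsection*{Proof of Theorem \ref{thm:minimax}}
The lower bound is proven in Appendix \ref{app:lower}. Put $G(l)=\sum_{s<l}\phi(s)$. Then $\Psi(L)=\sigma^2L^{-2}\sum_{l\le L}G(l)^2$, and $\frac lLG(L)\le G(l)\le G(L)$ for $l\le L$. Thus
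\begin{equation}\label{eq:psi}
\frac{\sigma^2L\,\phi(L-1)^2}3\le\frac{\sigma^2G(L)^2}{3L}\le\Psi(L)\le\frac{\sigma^2G(L)^2}L .
\end{equation}
Let $\bar\Psi=\max_{L\le N}\Psi(L)$ and $k_{jr}=(j(j-r+1))^{-1/2}$ for $1\le r\le j\le N$. By \eqref{eq:psi},
\[
\ex\Big(\sum_j\langle u_j,\delta_j\rangle\Big)^2\le\sigma^2\sum_r\Big\|\sum_{j\ge r}\phi(j-r)u_j\Big\|^2\le3\bar\Psi\sum_r\Big(\sum_{j\ge r}k_{jr}\sqrt j\,\|u_j\|\Big)^2 .
\]
Comparison with integrals gives
\[
\sum_{r\le j}\frac{k_{jr}}{\sqrt r}\le\frac1{\sqrt j}\int_0^{j+1}\!\!\frac{dx}{\sqrt{x(j+1-x)}}=\frac\pi{\sqrt j},\qquad
\sum_{j\ge r}\frac{k_{jr}}{\sqrt j}\le\sum_{i\ge1}\frac{i^{-1/2}}{\max(i,r)}\le\frac4{\sqrt r}.
\]
By Schur's test, the matrix $(k_{jr})$ has squared norm at most $4\pi$. Hence $\Gamma(N)\le12\pi\bar\Psi\le38\bar\Psi$.

Choose the largest $N\in[2,w+2]$ with $\bar\Psi\le2\Lambda_w$. It exists because $\Psi(1),\Psi(2)\le2\sigma^2$. Either $N=w+2$ or $\Psi(N+1)>2\Lambda_w$, and in both cases the definition of $\Lambda_w$ gives $B^2/(N+1)^2\le\Lambda_w$. Theorem \ref{thm:noise}(ii) then yields
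\[
\Delta_T+\eps_{w+1}\le(76n+4\pi^2)\Lambda_w\le116\,n\,\Lambda_w .
\]
Now apply \eqref{eq:TA} and Theorem \ref{thm:main}(ii). \qed

\section{Concluding Remarks}

For online LASSO, logarithmic regret and a constant competitive ratio require no condition on the instance. Under Gaussian noise, the unavoidable loss against the dynamic optimum is governed by time averages of the prediction error.

Two limitations remain. The sharp bounds need Gaussian noise, together with scalar actions or a monotone response. For other noise laws we prove only Theorem \ref{thm:noise}(i). Also, $TA$ solves a stochastic program in each window, and we make no claim about its running time. One can instead use the open loop plans of Lemma \ref{lem:info}(i), which take one deterministic convex program per window and no knowledge of $f$ or of the noise law. For $w\ge1$ the same proofs then give Theorem \ref{thm:main}(i), a constant competitive ratio, and competitive difference at most $(\frac12\ex\|\delta_{w+1}\|^2+\eps_{w+1})T+7B^2$.

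\begin{thebibliography}{99}
\bibitem{andrew2013} L. Andrew, S. Barman, K. Ligett, M. Lin, A. Meyerson, A. Roytman and A. Wierman. A tale of two metrics: simultaneous bounds on competitiveness and regret. \emph{COLT}, 2013.
\bibitem{argue2020} C. J. Argue, A. Gupta and G. Guruganesh. Dimension-free bounds for chasing convex functions. \emph{COLT}, 2020.
\bibitem{avriel1970} M. Avriel and A. C. Williams. The value of information and stochastic programming. \emph{Oper. Res.} 18:947--954, 1970.
\bibitem{bhuyan2024} N. Bhuyan, D. Mukherjee and A. Wierman. Best of both worlds guarantees for smoothed online quadratic optimization. \emph{ICML}, 2024.
\bibitem{blum2000} A. Blum and C. Burch. On-line learning and the metrical task system problem. \emph{Machine Learning} 39, 2000.
\bibitem{chen2015} N. Chen, A. Agarwal, A. Wierman, S. Barman and L. Andrew. Online convex optimization using predictions. \emph{SIGMETRICS}, 2015. arXiv:1504.06681.
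\bibitem{chen2016} N. Chen, J. Comden, Z. Liu, A. Gandhi and A. Wierman. Using predictions in online optimization: looking forward with an eye on the past. \emph{SIGMETRICS}, 2016.
\bibitem{cycon1987} H. Cycon, R. Froese, W. Kirsch and B. Simon. \emph{Schr\"odinger Operators}. Springer, 1987.
\bibitem{daniely2019} A. Daniely and Y. Mansour. Competitive ratio vs regret minimization: achieving the best of both worlds. \emph{ALT}, 2019.
\bibitem{hazan2014} E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. \emph{JMLR} 15, 2014.
\bibitem{kalai2005} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.} 71, 2005.
\bibitem{lizhang2026} H. Li and L. Zhang. Smoothed online learning with strongly convex losses. arXiv:2612.24094, 2026.
\bibitem{li2020} Y. Li and N. Li. Leveraging predictions in smoothed online convex optimization via gradient-based algorithms. \emph{NeurIPS}, 2020.
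\bibitem{lin2012} M. Lin, Z. Liu, A. Wierman and L. Andrew. Online algorithms for geographical load balancing. \emph{IGCC}, 2012.
\bibitem{lin2020} Y. Lin, G. Goel and A. Wierman. Online optimization with predictions and non-convex losses. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 4, 2020.
\bibitem{slepian1962} D. Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 1962.
\bibitem{zhang2026} L. Zhang, L. He, W. Jiang and S. Lu. Revisiting smoothed online learning: competitive ratio, dynamic regret with switching cost, and best of both worlds. arXiv:2610.24370, 2026.
\end{thebibliography}

\appendix
\section{Proofs for Section \ref{sec:avg}}\label{app:avg}

\subsection{Proof of Lemma \ref{lem:glue}}
Let $d_j=\frac2{N+1}\sin j\theta\cos j\theta\tan\theta$. The addition formula gives $b_j=a_j-d_j$ and $b_{j+1}=a_j+d_j$, and $\sum_{j=1}^Nd_j=0$ by symmetry. Put $r_{t,j}=u_t^{t-j}-z_t$ and $r_{0,j}=0$. Then
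\begin{align*}
z_t-z_{t-1}&=\sum_{j=2}^Nb_j\big(u_t^{t-j}-u_{t-1}^{t-j}\big)+\sum_{j=1}^Nd_j(r_{t,j}+r_{t-1,j}),\\
\|y_t-z_t\|^2&=\sum_{j=1}^Na_j\|y_t-u_t^{t-j}\|^2-\sum_{j=1}^Na_j\|r_{t,j}\|^2 .
\end{align*}
Consequently
\[
\cost(z;y)-\sum_\tau J_\tau(u^\tau)\le\sum_{t,j}\Big(2B|d_j|\,\|r_{t,j}\|-\frac{a_j}2\|r_{t,j}\|^2\Big)\le2B^2T\sum_j\frac{d_j^2}{a_j}.
\]
The last sum equals $\frac{N-1}{N+1}\tan^2\theta$, and we need it to be at most $\theta^2$. For $N=2$ it is $1<(\pi/3)^2$. For $N\ge3$, concavity of $\cos^2$ on $[0,\pi/4]$ gives $\frac{N-1}{N+1}=1-\frac{2\theta}\pi\le\cos^2\theta$, which suffices. \qed

\subsection{Proof of Lemma \ref{lem:mean}}
We use the be-the-leader argument \cite{kalai2005} and keep its negative terms. Let $\bar y_t$ be the mean of $y_1,\dots,y_t$, and let $D_t=\bar y_t-\bar y_{t-1}$ for $t\ge2$. Then $y_t-\bar y_t=(t-1)D_t$ and $\sum_t\|y_t-\bar y_T\|^2=\sum_{t\ge2}t(t-1)\|D_t\|^2$. Since $\frac T2\|z-\bar y_T\|^2+\rho(z)\ge\rho(\bar y_T)-\frac{B^2}{2T}$ and $\rho(\bar y_1)\le\rho(\bar y_T)+B\sum_{t\ge2}\|D_t\|$, we have
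\begin{align*}
\cost(STA)&\ge\tfrac12\sum_{t\ge2}t(t-1)\|D_t\|^2+\rho(\bar y_T)-\frac{B^2}{2T},\\
\cost(\bar y;y)&\le\tfrac12\sum_{t\ge2}(t-1)^2\|D_t\|^2+\rho(\bar y_T)+2B\sum_{t\ge2}\|D_t\| .
\end{align*}
As $2Bx-\frac{t-1}2x^2\le\frac{2B^2}{t-1}$, it follows that $\cost(\bar y;y)-\cost(STA)\le2B^2\sum_{t\le T}1/t$.

Now $z^2_t=\bar y_t-\nu_t/t$, and $p_t-z^2_t$ is independent of $\nu_t$. So playing $z^2_t$ instead of $\bar y_t$ adds $\frac{\sigma^2}2\big(1-(1-1/t)^2\big)\le\sigma^2/t$ to the expected tracking cost. By \eqref{eq:move}, it adds at most $2B\sigma/t\le(B^2+\sigma^2)/t$ to the expected switching cost. Summing over $t$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:hedge}}
If the projection moves $z^i_t$ by a distance $s$, the tracking cost against $p_t$ falls by at least $2Bs$. By \eqref{eq:move}, it follows that $\sum_t\ell^i_t\le\cost(z^i;p)$. Also $\|\tilde z^1_t-\tilde z^2_t\|\le4B$, so $|\ell^1_t-\ell^2_t|\le2B^2+8B^2$. With $\omega_0^i=\frac12$, this gives $\omega^i_t/\omega^i_{t-1}\le\exp(1)<3$.

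Let $r^i_t=\tilde z^i_t-z_t$. Then
\begin{align*}
z_t-z_{t-1}&=\sum_i\omega^i_t(\tilde z^i_t-\tilde z^i_{t-1})+\sum_i(\omega^i_t-\omega^i_{t-1})r^i_{t-1},\\
\|p_t-z_t\|^2&=\sum_i\omega^i_t\big(\|p_t-\tilde z^i_t\|^2-\|r^i_t\|^2\big).
\end{align*}
Maximizing over each $\|r^i_{t-1}\|$, as in Lemma \ref{lem:glue}, gives
\[
\cost(z;p)\le\sum_t\sum_i\Big(\omega^i_t\ell^i_t+\frac{B^2(\omega^i_t-\omega^i_{t-1})^2}{2\omega^i_{t-1}}\Big).
\]
Let $\eta=1/(10B^2)$. Since $(x-1)^2\le6(x\ln x-x+1)$ on $(0,3]$, the $t$th term is at most
\[
\sum_i\omega^i_t\Big(\ell^i_t+\frac1\eta\ln\frac{\omega^i_t}{\omega^i_{t-1}}\Big)=-\frac1\eta\ln\sum_i\omega^i_{t-1}\exp(-\eta\ell^i_t).
\]
These terms telescope to at most $\min_i\sum_t\ell^i_t+(\ln2)/\eta$, and $(\ln2)/\eta\le7B^2$. \qed

\subsection{Proof of Lemma \ref{lem:opt}}
The function $g$ is convex, even and positive away from $0$, so $\kappa>0$. Set $y_0=0$. For odd $t$, the tracking costs of rounds $t-1$ and $t$ and the switching cost between them total at least $g(y_t-y_{t-1})$. Given $e(1),\dots,e(t-1)$, we have $y_t-y_{t-1}=\nu_t+d$ for a constant $d$. By convexity,
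\[
\ex g(\nu_t+d)=\tfrac12\ex\big[g(\nu_1+d)+g(-\nu_2-d)\big]\ge\kappa .
\]
There are at least $T/2$ odd rounds. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:limits}(i)}
We use a Bernoulli construction with a uniform prior, as in \cite{hazan2014,lizhang2026}, and trade lookahead for movement as in \cite{blum2000}. Let $N=w+1$ and $a=\beta/N$. Draw $q$ uniformly from $[0,1]$ and, given $q$, let the $\hat y_t/a$ be i.i.d.\ Bernoulli$(q)$. For white noise $p=\hat y$. Comparing $STA$ with the constant $aq$ gives
\[
\ex\,\cost(STA)\le\sigma^2T/2+a^2T/12+\beta a .
\]
Clipping the actions of $ALG$ to $[0,a]$ does not increase $\cost(z;\hat y)$. After clipping, and with $z_t=0$ for $t\le0$,
\[
\sum_t\tfrac12(z_{t-N}-\hat y_t)^2\le\sum_t\tfrac12(z_t-\hat y_t)^2+aN\sum_t|z_t-z_{t-1}|=\cost(z;\hat y).
\]
The action $z_{t-N}$ depends on $\hat y$ only through $\hat y_1,\dots,\hat y_{t-1}$. After $t-1$ samples, the expected posterior variance of $q$ is $1/(6(t+1))$. So the $t$th term on the left has mean at least $\frac{a^2}{12}\big(1+\frac1{t+1}\big)$. By \eqref{eq:surrogate}, the regret is at least $\frac{a^2}{12}\sum_{t\le T}\frac1{t+1}-\beta a$, which proves the claim. \qed

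\subsection{Reduction to blocks}
Fix $L\le T$ and cut time into blocks of length $L$, the last possibly shorter. Full blocks cover at least $T/2$ rounds. Let $\cost_L$ be the cost with the switching terms at the first rounds of blocks deleted. The adversary can simulate this modified problem.

\begin{lemma}\label{lem:reset}
Let $\hat y'$ be a random instance that takes finitely many values and is independent of the noise, and let $y'$ be its targets. Suppose that every algorithm with window $w+1$ has
\[
\ex\big[\cost_L(z';y')-\min\cost_L(\cdot\,;y')\big]\ge D .
\]
Then $\D_{w,T}\ge D$. This also holds when the noise is identically zero.
\end{lemma}

\begin{proof}
Choose $s\in\{\pm1\}^n$ so that $\lambda=\beta(K^\dagger)^Ts$ has norm $B$, and let $h=Ks$. Then $|\langle\lambda,z\rangle|\le\rho(z)$ for all $z$, and $\langle\lambda,h\rangle=\rho(h)$. For $R>0$ put
\[
\gamma_R(d)=\rho(Rh+d)-\langle\lambda,Rh+d\rangle .
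\]
We have $0\le\gamma_R(d)\le2\rho(d)$, and $\gamma_R(d)=0$ once $R\ge\|K^\dagger d\|_\infty$.

Let $\lambda_t=\lambda$ if $t\le T$ starts a block, and $\lambda_t=0$ otherwise. Run any algorithm on
\[
\hat y_t=\hat y'_t+R\lceil t/L\rceil h+\lambda_t-\lambda_{t+1},
\]
and write its actions as $z_t=z'_t+R\lceil t/L\rceil h$. The shifts are deterministic, so $z'$ is an algorithm with the same window for $\hat y'$. Expanding the squares and summing by parts gives, for every sequence $z$,
\[
\cost(z;y)=\cost_L(z';y')+\sum_{t\text{ starts a block}}\gamma_R(z'_t-z'_{t-1})+c_R,
\]
where $c_R$ does not depend on $z$. For the algorithm, use $\gamma_R\ge0$. To bound $OPT$ from above, insert the minimizer of $\cost_L(\cdot\,;y')$. It does not depend on $R$ and is Lipschitz in $y'$, hence integrable. By dominated convergence, its $\gamma_R$ terms vanish in mean as $R\to\infty$.
\end{proof}

The excess in $\cost_L$ is a sum of nonnegative block losses. In a full block, relabel the targets and actions as $y_l,z_l$ for $1\le l\le L$. Let $\bar y$ be the mean target and $\xi_l=\sum_{i\le l}(\bar y-y_i)$. Let $\mathcal E$ be the event that $|\langle\xi_l,z\rangle|\le\rho(z)/2$ for all $l$ and all $z\in Z$. We keep the vector $\lambda$ from the last proof.

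\begin{lemma}\label{lem:block}
On $\mathcal E$, the block loss is at least each of
\[
\frac L2\min\Big\{\|z_1-\bar y\|,\frac{B_0}{2L}\Big\}^2\qquad\text{and}\qquad\frac L2\min\Big\{\frac{|\langle\lambda,z_1-\bar y\rangle|}B,\frac B{2L}\Big\}^2 .
\]
\end{lemma}

\begin{proof}
By summation by parts, the excess of $z$ over the constant sequence $\bar y$ is
\[
\tfrac12\sum_l\|z_l-\bar y\|^2+\sum_{l<L}\big(\rho(z_{l+1}-z_l)-\langle\xi_l,z_{l+1}-z_l\rangle\big).
\]
Let $u$ be a unit vector and $b>0$ a number with $\rho\ge b|\langle u,\cdot\rangle|$. Put $d=|\langle u,z_1-\bar y\rangle|$ and $x=\sum_l|\langle u,z_{l+1}-z_l\rangle|$. On $\mathcal E$ the excess is at least
\[
\tfrac L2(d-x)_+^2+\tfrac b2x\ge\tfrac L2\min\{d,b/(2L)\}^2 .
\]
Take $u$ parallel to $z_1-\bar y$ with $b=B_0$, or $u=\lambda/B$ with $b=B$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limits}(ii)}
Take $L=w+2$. Let $\hat y'_t=\pm\lambda/4$ in the last round of each full block, with independent fair signs, and $\hat y'_t=0$ otherwise. The sign is not visible when $z_1$ is chosen. It contributes $\pm\lambda/(4L)$ to $\bar y$, and $\pm l\lambda/(4L)$ to $\xi_l$ for $l<L$.

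Let $\mathcal E_0$ be the event that the contribution of the noise to every $\xi_l$ has norm at most $B_0/4$. This event is independent of the signs and implies $\mathcal E$. With everything else fixed, at least one of the two signs gives $|\langle\lambda,z_1-\bar y\rangle|/B\ge B/(4L)$. By Lemma \ref{lem:block},
\begin{equation}\label{eq:sign}
\ex[\text{block loss}]\ge\prob(\mathcal E_0)\,\frac{B^2}{64L}.
\end{equation}
For white noise, \eqref{eq:surrogate} shows that $\ex\,\cost(ALG)-\ON(\hat y)=\ex\,\cost(z;\hat y)-\min\cost(\cdot\,;\hat y)$. This is the noiseless problem, with $e$ acting as private randomness. There $\prob(\mathcal E_0)=1$, and Lemma \ref{lem:reset} completes the proof. \qed

\subsection{Lower bounds in Theorem \ref{thm:noise}}
Apply Lemma \ref{lem:reset} with $w=T$ and $\hat y'=0$. For $L=1$ the block loss is $\frac12\|z_1-y_1\|^2$, whose mean is at least $\sigma^2/2$. This proves the lower bound in (i).

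For (iii), fix $T$, $L$ and $a>0$, and let $\beta\to\infty$. Then $\prob(\mathcal E)\to1$ in every full block, and eventually $B_0/(2L)\ge a$. Given the past, $\bar y$ is a constant plus $X\sim\mathcal N(0,\Psi(L))$. Since the density of $X$ is symmetric and unimodal, $\ex\min\{|X-x|,a\}^2$ is smallest at $x=0$. So the expected block loss is at least
\[
\tfrac L2\big(\ex\min\{|X|,a\}^2-a^2\,\prob(\mathcal E^c)\big).
\]
Letting $\beta\to\infty$ and then $a\to\infty$ gives $\sup_\beta\Delta_T\ge\frac{L\lfloor T/L\rfloor}{2T}\Psi(L)$. Let $T\to\infty$ and take the supremum over $L$. \qed

\subsection{Lower bound in Theorem \ref{thm:minimax}}
Put $q(L)=\sigma^2LG(L)^2$. This is increasing, $q(L+1)\le8q(L)$, and $q(L)/3\le L^2\Psi(L)\le q(L)$ by \eqref{eq:psi}. Call $L$ \emph{short} if $q(L)\le2^{-12}B_0^2$.

We first show that $\prob(\mathcal E_0)\ge15/16$ when $L$ is short. Consider the block $t_0+1,\dots,t_0+L$. Subtracting a common vector from its targets leaves each $\xi_l$ unchanged. So we may take the noise in its $j$th round to be $\eta_j=\sum_{r\ge1}c_{jr}\nu_r$, where
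\[
c_{jr}=\phi(t_0+j-r)-\mathbf 1_{\{r\le t_0\}}\,\phi(t_0+L-r)\ge0
\]
and $\phi$ vanishes at negative arguments. The column sums of $(c_{jr})$ are at most $G(L)$. Its row sums are at most
\[
G(j)+\sum_{s\ge j}\big(\phi(s)-\phi(s+L-j)\big)\le G(L).
\]
So its operator norm is at most $G(L)$. Hence $G(L)(\nu_1,\dots,\nu_L)$ has the law of $\eta$ plus an independent centered Gaussian vector. By the inequalities of Jensen and Doob, $\ex\max_l\|\sum_{j\le l}\eta_j\|^2\le4q(L)$. The contribution of the noise to each $\xi_l$ has norm at most $2\max_l\|\sum_{j\le l}\eta_j\|$. Markov's inequality now gives $\prob(\mathcal E_0^c)\le256\,q(L)/B_0^2\le1/16$.

Next let $L\le w+2$ be short and take $\hat y'=0$. Given the past, $z_1-\bar y$ is a Gaussian vector. So $Y=\|z_1-\bar y\|^2$ satisfies $\ex Y\ge\Psi(L)$ and $\ex Y^2\le3(\ex Y)^2$, conditionally. The Paley--Zygmund inequality gives $\prob(Y\ge\Psi(L)/4)\ge3/16$, so this event and $\mathcal E_0$ occur together with probability at least $1/8$. Since $\sqrt{\Psi(L)}\le B_0/L$, Lemmas \ref{lem:reset} and \ref{lem:block} yield
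\begin{equation}\label{eq:short}
\D_{w,T}\ge T\,\Psi(L)/128 .
\end{equation}

Now let $L\le w+2$ not be short. If no length is short, then $\sigma^2=q(1)>2^{-12}B_0^2$, and we use $\D_{w,T}\ge\sigma^2T/2$, which follows from \eqref{eq:sandwich} and Theorem \ref{thm:noise}(i). Otherwise the largest short length $L'<L$ has $q(L')\ge2^{-15}B_0^2$. Then $\Psi(L')\ge2^{-17}B_0^2/L^2$, and we apply \eqref{eq:short} to $L'$. In both cases,
\begin{equation}\label{eq:long}
\D_{w,T}\ge2^{-24}\,T\,B_0^2/L^2 .
\end{equation}

It remains to compare $\D_{w,T}/T$ with the three terms of $\Lambda_w$. The first is covered by $\D_{w,T}\ge\sigma^2T/2$. The second is covered by \eqref{eq:sign} and Lemma \ref{lem:reset} if $w+2$ is short, and by \eqref{eq:long} if it is not. The third is covered by \eqref{eq:short} and \eqref{eq:long}. Each comparison loses at most an absolute constant times $(B/B_0)^2$, which proves the theorem. \qed

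\end{document}
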